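# A Short Proof of the Compact Reformulation of Product-Based Approximate Linear Programs for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

Separable piecewise linear (SPL) approximations for network revenue management lead to approximate linear programs (ALPs) of exponential size. Zhang, Samiedaluie, and Zhang (2022) study independent demand, with at most one request per period and at most one unit of each resource per product. Their main theorem states that the dual of their product-based ALP has the same optimal value as a compact reduced program. We prove this theorem by a single forward induction. The proof converts every feasible solution of the reduced program into a feasible solution of the large program with the same acceptance probabilities. It uses no duality, total unimodularity, or monotonicity of optimal bid-prices. For nonnegative prices, a similar induction backward in time gives a short proof of their product-value inequalities. We also show that their other theorem, a state-by-state comparison of approximation errors, is false as stated.

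*Key words*: Approximate Dynamic Programming, Network Revenue Management, Linear Programming, Coupling

## 1. Introduction

In network revenue management (NRM), a seller receives requests over a finite horizon for products that draw on shared resources, and must decide at once whether to fill each one. The dynamic program for this problem has a state for every vector of remaining capacities, so it can be solved only for small networks.

The approximate linear programming approach writes the dynamic program as a linear program and restricts the value function to a small family. Adelman (2007) uses affine functions. Farias and Van Roy (2007) and Meissner and Strauss (2012) use separable piecewise linear (SPL) functions, with one coefficient for each unit of each resource in each period. The resulting approximate linear programs (ALPs) still have exponentially many constraints, which makes compact reformulations valuable.

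Several such reformulations are known under independent demand. Tong and Topaloglu (2014) give one for the affine ALP. Kunnumkal and Talluri (2016) show that the separation problem of the SPL approximation can be solved as a linear program, and that its bound equals the Lagrangian bound of Topaloglu (2009). Vossen and Zhang (2015) obtain the *reduced program* studied here from the structure of the column generation subproblems. Both SPL analyses use the existence of an optimal solution whose marginal values decrease with capacity. For general weakly coupled dynamic programs, Brown and Zhang (2023) bound the gap between the ALP and the Lagrangian relaxation through the integrality gaps of the separation problems, and show that it vanishes under a unimodularity condition.

Zhang, Samiedaluie, and Zhang (2022), hereafter ZSZ, divide each SPL coefficient among the products that use the resource. Their main theorem (Theorem 2 in ZSZ) is the equivalence of this *product-based* ALP and its reduced program. They offer a direct argument that decomposes a reduced solution into extreme points of a polytope with a totally unimodular constraint matrix. As Example 1 below shows, these extreme points need not represent state-action pairs, so that argument is incomplete. The theorem is nevertheless true, and it can be deduced from Vossen and Zhang (2015).

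We give a self-contained proof that needs none of this machinery. From a feasible solution of the reduced program, we keep only the acceptance probabilities. We then rebuild the capacity distributions forward in time, using one uniform random variable per period. One inequality between partial sums shows that the construction never runs short of capacity. The proof does not analyze a separation problem, identify extreme points, or use any property of optimal solutions. Prices play no role in it.

The ingredients have precedents. For a single resource, meeting a target acceptance probability on the sample paths with the most remaining capacity is the "conservative magician" rule of Alaei (2014). Jiang et al. (2022) prove by linear programming duality that this rule attains the best common target. Rounding many variables with one uniform threshold is standard; see Bertsimas et al. (1999). Comparing partial sums of tail probabilities is the usual test for the increasing concave order (Shaked and Shanthikumar 2007). Our contribution is the observation that this comparison survives when one side is a solution of the reduced program, which need not describe a distribution, and that it proves the whole equivalence.

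We also address the other theoretical claims of ZSZ. For nonnegative prices, we obtain their Lemma 1 and Proposition 2 from one short construction. Their Theorem 1 asserts that an approximation with availability indicators is more accurate than the resource-based SPL approximation in every state. We give a three-resource instance in which it fails at the initial state for every choice of optimal solutions.

Section 2 sets up the two programs and illustrates the difficulty in comparing them. Section 3 presents the results, and Section 4 concludes. Complete proofs appear in Appendix EC.1.

## 2. Preliminaries: The Product-Based ALP and Its Reduced Program

We use the model and notation of ZSZ. Resource $i \in \{1,\dots,I\}$ has integer capacity $c_i$. Product $j \in \{1,\dots,J\}$ sells at price $f_j$ and consumes one unit of each resource in a nonempty set $\mathbf a^j$, which we identify with its incidence vector. The set of products using resource $i$ is $\mathbf a_i$; resources that no product uses are discarded. In period $t \in \{1,\dots,T\}$, at most one request arrives. It is for product $j$ with probability $\lambda_{t,j}$, where $\sum_j \lambda_{t,j}\le 1$.

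The state spaces are $\mathcal X_1=\{\mathbf c\}$ and $\mathcal X_t=\{\mathbf x\in\mathbb Z_+^I:\mathbf x\le\mathbf c\}$ for $t\ge2$. An action specifies which products would be accepted, and it must belong to
$$
\mathcal U(\mathbf x)=\{\mathbf u\in\{0,1\}^J:\mathbf a^ju_j\le\mathbf x,\ \forall j\}.
$$
Let $v_t(\mathbf x)$ be the optimal expected revenue from state $\mathbf x$ in period $t$. With $\tilde v_{T+1}=0$, the linear programming form of the dynamic program is
$$
\begin{aligned}
\text{(LP)}\quad \min_{\tilde v}\ \ &\tilde v_1(\mathbf c)\\
\text{s.t.}\ \ &\tilde v_t(\mathbf x)\ge \tilde v_{t+1}(\mathbf x)+\sum_{j:u_j=1}\lambda_{t,j}\big[f_j+\tilde v_{t+1}(\mathbf x-\mathbf a^j)-\tilde v_{t+1}(\mathbf x)\big],\\
&\hspace{6cm}\forall t,\ \mathbf x\in\mathcal X_t,\ \mathbf u\in\mathcal U(\mathbf x).
\end{aligned}
\tag{1}
$$
By backward induction, every feasible $\tilde v$ satisfies $\tilde v_t(\mathbf x)\ge v_t(\mathbf x)$ for all $t$ and $\mathbf x\in\mathcal X_t$. The product-based ALP restricts (LP) to functions of the form
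$$
\tilde v_t(\mathbf x)=\theta_t+\sum_i\sum_{k=1}^{x_i}V_{t,i,k},\qquad V_{t,i,k}=\sum_{j\in\mathbf a_i}W_{t,i,j,k}. \tag{2}
$$
The resource-based ALP treats $V$ itself as the variable.

The dual of the ALP has a variable $h_{t,\mathbf x,\mathbf u}\ge0$ for each constraint in (1), and these variables sum to one in each period. We therefore regard $h_t$ as the distribution of a random pair $(X_t,U_t)$ with $X_t\in\mathcal X_t$ and $U_t\in\mathcal U(X_t)$. In this notation, the dual is
$$
\begin{aligned}
(\mathrm P')\quad\max_h\ \ &\sum_{t,j}\lambda_{t,j}f_j\Pr(U_{t,j}=1)\\
\text{s.t.}\ \ &\Pr(X_{t+1,i}\ge k)=\Pr(X_{t,i}\ge k)-\sum_{j\in\mathbf a_i}\lambda_{t,j}\Pr(X_{t,i}=k,\,U_{t,j}=1),\quad\forall t<T,\,i,\,k.
\end{aligned}
\tag{3}
$$
Here $k$ ranges over $1,\dots,c_i$. The initial condition is contained in $\mathcal X_1=\{\mathbf c\}$. The reduced program is
$$
\begin{aligned}
(\mathrm P)\quad\max_{\mathbf p,\mathbf q,\mathbf z}\ \ &\sum_{t,j}\lambda_{t,j}f_jq_{t,j}\\
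\text{s.t.}\ \ &p_{t+1,i,k}=p_{t,i,k}-\sum_{j\in\mathbf a_i}\lambda_{t,j}(z_{t,i,j,k}-z_{t,i,j,k+1}),&&\forall t<T,\,i,\,k,&&(4)\\
&q_{t,j}=z_{t,i,j,1},&&\forall t,\,i,\,j\in\mathbf a_i,&&(5)\\
&z_{t,i,j,k+1}\le z_{t,i,j,k},&&\forall t,\,i,\,j\in\mathbf a_i,\,k,&&(6)\\
&z_{t,i,j,k}\le p_{t,i,k},&&\forall t,\,i,\,j\in\mathbf a_i,\,k,&&(7)
\end{aligned}
$$
with the initial condition $p_{1,i,k}=1$ for $k\le c_i$. We set $p_{t,i,k}=z_{t,i,j,k}=0$ for $k>c_i$. Then (4), (6), and (7) hold for every $k\ge1$, and (6) implies $\mathbf z\ge0$.

ZSZ list each of (3) and (4) once for every product in $\mathbf a_i$. The copies supply the multipliers $W$ but do not affect feasibility. Without them, (P′) and (P) are the corresponding resource-based programs. We have also corrected a misprint in their constraint (21): inside the sum over $m$, dualization gives $u_{t-1,m}$ in place of $u_{t-1,j}$.

The intended meanings of the reduced variables are
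$$
p_{t,i,k}=\Pr(X_{t,i}\ge k),\qquad q_{t,j}=\Pr(U_{t,j}=1),\qquad z_{t,i,j,k}=\Pr(X_{t,i}\ge k,\,U_{t,j}=1). \tag{8}
$$
However, even an optimal solution of (P) need not have this form.

**Example 1.** Take one resource with two units, one product with price 1, and two periods with arrival probabilities 1 and 0. Drop the indices $i$ and $j$, and list the components $k=1,2$. The following solution is feasible and optimal for (P).

| Period $t$ | $\mathbf p_t$ | $q_t$ | $\mathbf z_t$ |
|---|---|---|---|
| 1 | $(1,1)$ | $1$ | $(1,0)$ |
| 2 | $(0,1)$ | $0$ | $(0,0)$ |

Under (8), it would require $\Pr(X_2\ge1)=0$ and $\Pr(X_2\ge2)=1$.

Each row of the table is a binary point satisfying (5)–(7), so it is an extreme point of the polytope in Appendix EC.1.2 of ZSZ. Neither row represents a state-action pair. A proof of equivalence must therefore allow $\mathbf p$ and $\mathbf z$ to change. The next section shows how to change them.

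## 3. A Direct Analysis of the Product-Based ALP

Section 3.1 establishes the equivalence of (P) and (P′). Section 3.2 treats the valid inequalities for the dual of (P), and Section 3.3 examines the approximation with availability indicators. The equivalence does not depend on the latter two sections.

### 3.1. A Coupling That Preserves the Acceptance Probabilities

Both objectives depend only on the acceptance probabilities, so it suffices to show that the two programs permit the same ones. The last assertion below is Theorem 2 of ZSZ.

**Theorem 1.** *In the model of Section 2, a vector $\mathbf q$ is part of a feasible solution of (P) if and only if some feasible solution of (P′) satisfies $\Pr(U_{t,j}=1)=q_{t,j}$ for all $t$ and $j$. In particular, (P) and (P′) have the same optimal value.*

The idea is that (3) fixes only the marginal distribution of each resource in the next period, so we may choose the joint distribution afresh in every period. Given tail probabilities $\hat p_{t,i,k}$, we draw one uniform number $\omega$. The $k$-th unit of resource $i$ is present when $\omega\le\hat p_{t,i,k}$, and product $j$ is accepted when $\omega\le q_{t,j}$. Constraint (3) then determines $\hat{\mathbf p}_{t+1}$.

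This action is feasible provided that $q_{t,j}\le\hat p_{t,i,1}$ for all $i\in\mathbf a^j$. Because $q_{t,j}\le p_{t,i,1}$, feasibility follows from the case $k=1$ of the inequality
$$
\sum_{l=1}^k\hat p_{t,i,l}\ \ge\ \sum_{l=1}^kp_{t,i,l},\qquad\forall t,\,i,\,k,
$$
which we prove by induction on $t$. In Example 1, the construction replaces $\mathbf p_2=(0,1)$ by $\hat{\mathbf p}_2=(1,0)$. The two vectors are not ordered componentwise, but their partial sums are.

The construction is explicit. It uses at most $J+\sum_ic_i$ thresholds in each period, so each $h_t$ is supported on at most $1+J+\sum_ic_i$ state-action pairs. Since duplicated constraints are irrelevant to the proof, Theorem 1 also gives the resource-based reduction of Vossen and Zhang (2015) under independent demand.

### 3.2. Valid Inequalities for the Dual of (P)

Let $V$ be as in (2), with $W_{T+1}=0$. The dual of (P), with the copies of (4) included, is
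$$
\begin{aligned}
(\mathrm D)\quad\min_{W,\,\beta,\,\delta}\ \ &\sum_i\sum_{k=1}^{c_i}V_{1,i,k}\\
\text{s.t.}\ \ &V_{t,i,k}-V_{t+1,i,k}=\sum_{j\in\mathbf a_i}\delta_{t,i,j,k},&&\forall t,\,i,\,k,&&(9)\\
&\sum_{i\in\mathbf a^j}\beta_{t,i,j}=\lambda_{t,j}f_j,&&\forall t,\,j,&&(10)\\
&\sum_{l=1}^k\delta_{t,i,j,l}\ge\beta_{t,i,j}-\lambda_{t,j}V_{t+1,i,k},&&\forall t,\,i,\,j\in\mathbf a_i,\,k,&&(11)\\
&\delta\ge0.
\end{aligned}
$$
ZSZ carry an additional variable $\gamma\ge0$. Summing their constraint (28) over the first $k$ capacity levels shows that $\gamma$ is the slack in (11), so the two formulations are equivalent. The next result contains their Lemma 1 and Proposition 2.

**Proposition 1.** *If all prices are nonnegative, then (D) has an optimal solution $(W^*,\beta^*,\delta^*)$ such that*

*(i) $W^*\ge0$ and $W^*_{t,i,j,k}-W^*_{t+1,i,j,k}=\delta^*_{t,i,j,k}\ge0$ for all $t$, $i$, $j\in\mathbf a_i$, and $k$;*

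*(ii) $V^*_{t,i,k}$ is nonincreasing in $k$ for all $t$ and $i$;*

*(iii) $\sum_{i\in\mathbf a^j}\sum_{k=1}^{x_i}\big(W^*_{t,i,j,k}-W^*_{t+1,i,j,k}\big)\le\lambda_{t,j}f_j$ for all $t$, $j$, and $\mathbf x\in\mathcal X_t$.*

The inequalities in (iii) are the product-value inequalities. To obtain them, we read $\beta$ as an allocation of revenue to resources and solve one dynamic program per resource, as in Topaloglu (2009). Each product is credited with its own term in that recursion. Property (ii) is then the classical monotonicity of single-resource marginal values (Lee and Hersh 1993), which we verify directly.

### 3.3. The Approximation with Availability Indicators

ZSZ also restrict (LP) to functions of the form
$$
\tilde v_t(\mathbf x)=\theta_t+\sum_j\mathbb 1(\mathbf x\ge\mathbf a^j)\sum_{i\in\mathbf a^j}\sum_{k=1}^{x_i}\underline W_{t,i,j,k}. \tag{12}
$$
Their Theorem 1 asserts that an optimal function of this form has a smaller error than the resource-based approximation in every period and state. The following instance refutes this assertion, even if "smaller" is read as "no larger."

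**Example 2.** There are three resources with one unit each, two products, and three periods. Product 1 uses resources 1 and 3, and product 2 uses resources 2 and 3. Both prices equal 1, and $\lambda_{t,j}=1/2$ for all $t$ and $j$.

**Proposition 2.** *In Example 2, $v_1(\mathbf c)=1$ and the resource-based ALP has optimal value 1. Every function of the form (12) that is feasible for (LP) has $\tilde v_1(\mathbf c)\ge5/4$.*

The reason is that the family (12) need not contain the family (2). In Example 2, it cannot represent the function $x_3$.

Containment does hold when every resource has a product that uses that resource alone: give this product the coefficients $V_{t,i,k}$ and set all other $\underline W$ to zero. For such networks, the error of (12) at $(t,\mathbf x)=(1,\mathbf c)$ is therefore no larger than the resource-based error. We make no claim about other states.

## 4. Conclusion

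For the independent-demand model of Section 2, the compact reformulation of the product-based ALP follows from one coupling and one inequality between partial sums. A reduced solution may fail to describe capacity distributions, but its acceptance probabilities can always be realized in (P′). With nonnegative prices, a similar comparison of partial sums yields the product-value inequalities.

Two questions are left open here. First, our coupling uses the fact that products can be accepted separately without affecting one another's demand, and it would be useful to know which choice models permit a similar construction. Second, Example 2 raises the question of which networks allow a state-by-state comparison between (2) and (12).

---

# Electronic Companion

## EC.1. Technical Proofs

### EC.1.1. Proof of Theorem 1

Given a feasible solution of (P′), define $(\mathbf p,\mathbf q,\mathbf z)$ by (8). Then (4) restates (3), and the initial condition follows from $X_1=\mathbf c$. Constraint (5) holds because $U_{t,j}=1$ forces $X_{t,i}\ge1$ for $i\in\mathbf a^j$. Constraints (6) and (7) follow from inclusions of events.

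Conversely, let $(\mathbf p,\mathbf q,\mathbf z)$ be feasible for (P). By induction on $t$, we construct for each resource $i$ the tail probabilities $(\hat p_{t,i,k})_{k\ge1}$ of a distribution on $\{0,\dots,c_i\}$ such that
$$
D_{t,i,k}:=\sum_{l=1}^k(\hat p_{t,i,l}-p_{t,i,l})\ge0,\qquad\forall i,\ k\ge1. \tag{EC.1}
$$
Start with $\hat{\mathbf p}_1=\mathbf p_1$, which describes the state $\mathbf c$. Suppose that $\hat{\mathbf p}_t$ has been constructed.

*Step 1: The state and action.* Let $\omega$ be uniform on $(0,1]$, and set
$$
X_{t,i}=\#\{k\ge1:\omega\le\hat p_{t,i,k}\},\qquad U_{t,j}=\mathbb 1(\omega\le q_{t,j}).
$$
Tail probabilities are nonincreasing in $k$, so $X_{t,i}\ge k$ exactly when $\omega\le\hat p_{t,i,k}$. Thus $X_t\in\mathcal X_t$ and $\Pr(X_{t,i}\ge k)=\hat p_{t,i,k}$. For $i\in\mathbf a^j$, constraints (5)–(7) and (EC.1) with $k=1$ give
$$
0\le q_{t,j}\le p_{t,i,1}\le\hat p_{t,i,1}\le1.
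$$
Hence $\Pr(U_{t,j}=1)=q_{t,j}$, and $U_{t,j}=1$ implies $X_{t,i}\ge1$. In other words, $U_t\in\mathcal U(X_t)$. Moreover,
$$
\hat z_{t,i,j,k}:=\Pr(X_{t,i}\ge k,\,U_{t,j}=1)=\min\{q_{t,j},\,\hat p_{t,i,k}\},
$$
and in particular $\hat z_{t,i,j,1}=q_{t,j}=z_{t,i,j,1}$.

*Step 2: The next period.* If $t<T$, draw the period-$t$ request independently of $\omega$ and apply action $U_t$ in state $X_t$. Let $\hat p_{t+1,i,k}$ be the probability that at least $k$ units of resource $i$ remain. The capacity drops below $k$ exactly when it equals $k$ and a product in $\mathbf a_i$ is sold, so
$$
\hat p_{t+1,i,k}=\hat p_{t,i,k}-\sum_{j\in\mathbf a_i}\lambda_{t,j}(\hat z_{t,i,j,k}-\hat z_{t,i,j,k+1}). \tag{EC.2}
$$

*Step 3: The inequality.* Subtract (4) from (EC.2) and sum over the first $k$ capacity levels. The sums telescope, and the terms $\hat z_{t,i,j,1}$ and $z_{t,i,j,1}$ cancel. This leaves
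$$
D_{t+1,i,k}=D_{t,i,k}+\sum_{j\in\mathbf a_i}\lambda_{t,j}\big(\min\{q_{t,j},\,\hat p_{t,i,k+1}\}-z_{t,i,j,k+1}\big).
$$
Each term in parentheses is at least $-D_{t,i,k}$. Indeed, $q_{t,j}-z_{t,i,j,k+1}\ge0$ by (5) and (6), while (7) and (EC.1) give
$$
\hat p_{t,i,k+1}-z_{t,i,j,k+1}\ \ge\ \hat p_{t,i,k+1}-p_{t,i,k+1}\ =\ D_{t,i,k+1}-D_{t,i,k}\ \ge\ -D_{t,i,k}.
$$
Therefore
$$
D_{t+1,i,k}\ge\Big(1-\sum_{j\in\mathbf a_i}\lambda_{t,j}\Big)D_{t,i,k}\ge0,
$$
which completes the induction.

By (EC.2), the distributions of the pairs $(X_t,U_t)$ satisfy (3). They form a feasible solution of (P′) with acceptance probabilities $\mathbf q$. The two objectives are the same function of these probabilities, so the optimal values agree. $\square$

### EC.1.2. Proof of Proposition 1

Write $y^+=\max\{y,0\}$. Program (P′) is bounded, and rejecting every request is feasible for it. By Theorem 1 and linear programming duality, (D) has an optimal solution $(W,\beta,\delta)$. Constraint (9) gives $V\ge0$.

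Since $\sum_{i\in\mathbf a^j}\beta_{t,i,j}^+\ge\lambda_{t,j}f_j\ge0$, we can choose $\beta^*$ satisfying (10) with $0\le\beta^*\le\beta^+$. Then
$$
\sum_{l=1}^k\delta_{t,i,j,l}\ge\big(\beta^*_{t,i,j}-\lambda_{t,j}V_{t+1,i,k}\big)^+. \tag{EC.3}
$$
If $\beta_{t,i,j}\ge0$, this follows from (11) and $\delta\ge0$. Otherwise, the right-hand side is zero.

Starting from $W^*_{T+1}=0$, define backward in time
$$
\begin{aligned}
g_{t,i,j,k}&=\big(\beta^*_{t,i,j}-\lambda_{t,j}V^*_{t+1,i,k}\big)^+,\qquad g_{t,i,j,0}=0,\\
\delta^*_{t,i,j,k}&=g_{t,i,j,k}-g_{t,i,j,k-1},\\
W^*_{t,i,j,k}&=W^*_{t+1,i,j,k}+\delta^*_{t,i,j,k},
\end{aligned}
$$
where $1\le k\le c_i$ and $V^*$ is obtained from $W^*$ as in (2). Constraints (9)–(11) hold by construction.

*Step 1: Properties (i)–(iii).* Suppose that $V^*_{t+1,i,k}$ is nonincreasing in $k$, as it is for $t=T$. We have $\delta^*_{t,i,j,1}\ge0$, and for $1\le k<c_i$,
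$$
0\le\delta^*_{t,i,j,k+1}\le\lambda_{t,j}\big(V^*_{t+1,i,k}-V^*_{t+1,i,k+1}\big).
$$
Summing over $j\in\mathbf a_i$ and using $\sum_j\lambda_{t,j}\le1$ yields
$$
V^*_{t,i,k+1}\le V^*_{t+1,i,k}\le V^*_{t,i,k}.
$$
By induction, (ii) holds and $\delta^*\ge0$. This gives feasibility and (i). Because $\beta^*$ and $V^*$ are nonnegative, the left-hand side of (iii) satisfies
$$
\sum_{i\in\mathbf a^j}g_{t,i,j,x_i}\le\sum_{i\in\mathbf a^j}\beta^*_{t,i,j}=\lambda_{t,j}f_j.
$$

*Step 2: Optimality.* Let $E_{t,i,k}=\sum_{l=1}^k(V_{t,i,l}-V^*_{t,i,l})$, so that $E_{t,i,0}=0$ and $E_{T+1,i,k}=0$. Suppose that $E_{t+1,i,k}\ge0$ for all $k$. Then
$$
\big(V_{t+1,i,k}-V^*_{t+1,i,k}\big)^+=\big(E_{t+1,i,k}-E_{t+1,i,k-1}\big)^+\le E_{t+1,i,k}.
$$
Using (9), (EC.3), and the inequality $a^+-b^+\ge-(b-a)^+$, we obtain
$$
E_{t,i,k}\ \ge\ E_{t+1,i,k}-\sum_{j\in\mathbf a_i}\lambda_{t,j}\big(V_{t+1,i,k}-V^*_{t+1,i,k}\big)^+\ \ge\ \Big(1-\sum_{j\in\mathbf a_i}\lambda_{t,j}\Big)E_{t+1,i,k}\ \ge\ 0.
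$$
By induction, $\sum_iE_{1,i,c_i}\ge0$. The new objective value is thus no larger than the optimal one, so the new solution is optimal. $\square$

### EC.1.3. Proof of Proposition 2

Every sale consumes the single unit of resource 3, and a request is certain to arrive in period 1. Hence $v_1(\mathbf c)=1$.

The function $\tilde v_t(\mathbf x)=x_3$ for $t\le3$ belongs to the resource-based family. It satisfies (1) with equality for $t<3$. For $t=3$, constraint (1) reads $x_3\ge(u_1+u_2)/2$, which holds for every $\mathbf u\in\mathcal U(\mathbf x)$. Since feasible functions dominate $v$, the resource-based ALP has optimal value 1.

Now let $\tilde v$ be feasible for (LP) and of the form (12). The capacities are binary, so
$$
\tilde v_2(\mathbf x)=\theta_2+b_1x_1x_3+b_2x_2x_3
$$
for some constants $b_1$ and $b_2$. In each of the states $(1,0,1),(0,1,1)\in\mathcal X_2$, exactly one product can be sold. It is requested at least once in the two remaining periods with probability $3/4$, so $v_2=3/4$ in both states. Since $\tilde v_2\ge v_2$,
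$$
\tilde v_2(1,1,1)+\tilde v_2(0,1,0)=2\theta_2+b_1+b_2=\tilde v_2(1,0,1)+\tilde v_2(0,1,1)\ge\tfrac32.
$$
Constraint (1) with $t=1$, $\mathbf x=\mathbf c$, and $\mathbf u=(1,0)$ now gives
$$
\tilde v_1(\mathbf c)\ge\tfrac12+\tfrac12\big[\tilde v_2(1,1,1)+\tilde v_2(0,1,0)\big]\ge\tfrac54.\qquad\square
$$
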